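# Certified computation of function space norms of deep neural networks at dimension-independent rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gründler, Maibaum and Petersen certify Lebesgue and Sobolev norms of neural networks by adaptive interval quadrature, with an error bound that decays geometrically in the number of steps. In dimension $d$, their method can need $(0.4/\varepsilon)^d$ boxes to reach tolerance $\varepsilon$, even for a single neuron. We give deterministic certified quadratures whose number of points depends on the depth and on the row sums of the weight matrices, but not on the dimension or the width. For $W^{k,p}$ norms with even $p$, $O(1/\varepsilon)$ points suffice for entire activations such as GELU, and polynomially many in $1/\varepsilon$ suffice for real-analytic activations such as tanh. The work is polynomial in the network size and almost linear in the number of points. For Hölder continuous activations and every $p\ge1$, we replace the exponent $d$ by a power of $1/\varepsilon$. The results extend to PINN residuals and are complemented by lower bounds.

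## 1 Introduction

Neural networks are attractive trial functions for partial differential equations in dimensions where meshes cannot be used. Checking a trained network requires integrals, such as a Sobolev norm or the norm of a residual. Monte Carlo quadrature approximates them at a rate independent of the dimension, but its error bound holds only with high probability.

Gründler, Maibaum and Petersen [9] obtain bounds that always hold. Their algorithm AdaQuad evaluates an interval enclosure of the integrand $f$ on an adaptive partition into boxes. Their main result [9, Theorem 4.1] states that, for a Hölder continuous enclosure, the output of step $n$ satisfies
$$\Big|\int_\Omega f-Q_n\Big|\le\eta_n,\qquad \eta_{n+1}\le q\,\eta_n,\qquad q<1.$$
The theorem does not bound the cost of a step. This cost can grow like $q^{-dn}$ (Proposition 4.7).

In this work, we show that a guaranteed bound and a dimension-independent rate can be had together.

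### 1.1 Our contribution

Our main result, Theorem 4.1, concerns integrands composed of linear maps and univariate functions. These include the integrands of all network norms treated in [9].

Consider a network $\Phi$ on $[0,1]^d$ with $L$ hidden layers and absolute row sums at most $B$. Row sums also determine the Hölder constants in [9], and $B$ need not be small. We certify $\|\Phi\|_{W^{k,p}}^p$ to tolerance $\varepsilon$ with the following numbers of points (Corollary 4.4).

| Activation $\sigma$ | $p$ | Number of points |
|---|---|---|
| entire (GELU, erf, sin) | even | $C\varepsilon^{-1}$ |
| real-analytic (tanh, sigmoid, softplus, SiLU) | even | $C\varepsilon^{-1/\kappa}$ |
| $\sigma,\dots,\sigma^{(k)}$ have Lipschitz enclosures (ReLU for $k=0$) | any | $(C/\varepsilon)^{\min\{d,\,C\varepsilon^{-2}\}}$ |
| $\sigma,\dots,\sigma^{(k)}$ have Hölder enclosures, as in [9] | any | $(C/\varepsilon)^{C\min\{d,\,\varepsilon^{-s}\}}$ |

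The constants $C,\kappa,s$ depend only on $\sigma,B,L,k,p$. The first row gives, in every dimension, the rate that AdaQuad can attain only for $d=1$. Its total work is of order $\varepsilon^{-1}$ up to logarithms, against $\varepsilon^{-2}$ for Monte Carlo.

The proof has three ingredients.

1. We replace every weight by its absolute value and every nonlinearity by $t\mapsto1/(2-t)$. A good lattice rule for the resulting *majorant* can be found without computing any integral (Section 3.1).
2. We bound the quadrature error of the integrand by a power of the error of its majorant (Section 3.2). This needs no convergent power series for the network.
3. For nonsmooth integrands, we identify weakly interacting variables and certify the resulting error (Section 3.3).

Section 4.3 shows that structure of this kind is necessary: under the hypotheses of [9, Theorem 4.1] alone, every deterministic algorithm has exponential cost. It also shows that the order $\varepsilon^{-1}$ is optimal among rules that, like ours, do not use the signs of the weights.

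The results are complexity bounds, and we report no experiments. The constants grow quickly with $B$ and $L$, and $\kappa$ is small. We do not obtain a dimension-independent polynomial bound for ReLU or for general $p$.

### 1.2 Related work

**Validated quadrature for neural networks.** After [9], Hsiang, George and Anandkumar [11] used certified Gauss quadrature, and Zeng [19] used a twelfth-order rule in two dimensions. Higher order helps in low dimension, but a tensor-product rule with at least two points per axis has at least $2^d$ points.

**Complexity of network integration.** Feischl, Gräßle and Zehetgruber [5] show that, under the Strong Exponential Time Hypothesis, deep ReLU networks cannot be integrated with order above $1/2$ in the running time. They give fast algorithms for one hidden layer and ask for relevant classes that admit higher order. The first row of the table is such a class, although we count real operations and they use a finite-bit model. In [6] they reduce quadrature to #SAT. Wu et al. [18] estimate the mean output of random networks, with mean-square guarantees.

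**Quasi-Monte Carlo methods.** Dimension-independent rates for networks are proved in [13, 12, 2] under summability conditions on the columns of the first weight matrix. These conditions require the variables to decay in importance and exclude, for example, the identity matrix. We assume no decay.

Our rule uses the tent transform [10, 3], the component-by-component search of Korobov and of Sloan and Reztsov [16], and its acceleration by Nuyens and Cools [15]. Dimension-independent bounds for lattice rules with general weights appear in [4], where the search criterion is in general a sum over exponentially many sets of variables. Our majorant provides a criterion that is cheap to evaluate. Tractability for absolutely convergent Fourier series is studied in [1, 7].

**Polynomial expansions and derandomization.** Networks with bounded row sums were expanded into polynomials for learning purposes in [20, 8]. Our comparison argument combines Cauchy's method of majorants with an interpolation of three-circles type. Grouping variables into buckets is a standard device in derandomization, see [14]. Lemma 3.6 is a relative of Hoeffding's covariance identity, combined with the greedy algorithm for maximum cuts.

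## 2 Preliminaries

Throughout, $\Omega=[0,1]^d$ and $[d]=\{1,\dots,d\}$. As in [9], arithmetic is exact. Arithmetic operations, comparisons, and evaluations of elementary functions, activations and their enclosures have unit cost.

### 2.1 Function spaces and neural networks

A network with $L$ hidden layers is given by
$$z^{(1)}=W^{(0)}x+b^{(0)},\qquad z^{(\ell+1)}=W^{(\ell)}\sigma(z^{(\ell)})+b^{(\ell)},\qquad \Phi=z^{(L+1)}.$$
We take the output to be scalar, since components can be treated separately. Let $|\Phi|$ be the total number of inputs, neurons and nonzero weights. For $B\ge1$, we call $\Phi$ *$B$-bounded* if
$$\sum_j|W^{(\ell)}_{ij}|+|b_i^{(\ell)}|\le B\qquad\text{for all } i,\ell.$$
For $k\in\mathbb N_0$ and $1\le p<\infty$, we put
$$f_{\Phi,k,p}=\sum_{|\alpha|\le k}|\partial^\alpha\Phi|^p,\qquad\text{so that}\qquad \|\Phi\|_{W^{k,p}}^p=\int_\Omega f_{\Phi,k,p}.$$

### 2.2 Interval analysis

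The width $w(K)$ of a box $K$ is its largest side length. An *enclosure* of $f$ assigns to each box $K$ an interval $F(K)\supset f(K)$, with $F(K')\subset F(K)$ for $K'\subset K$. It is *Hölder continuous* with constant $H$ and exponent $\gamma\in(0,1]$ if $w(F(K))\le Hw(K)^\gamma$.

On a partition $\mathcal P$ into boxes, the composite midpoint rule has error at most
$$\eta(\mathcal P)=\sum_{K\in\mathcal P}w(F(K))\operatorname{vol}(K).\tag{1}$$
This is the certificate of AdaQuad [9, Proposition 3.5].

### 2.3 Circuits

The following notion lets us treat function values, derivatives and residuals at once.

**Definition 2.1.** A *gate* is a continuous function $\phi:[-1,1]\to[-1,1]$. A *circuit* over a finite set $\mathcal G$ of gates is a finite list of functions on $\Omega$, called *units*, each with a level. The units of level $0$ are $1,x_1,\dots,x_d$. A unit of level $\ell\ge1$ is a function
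$$u=\phi_u(z_u),\qquad z_u=\sum_v\omega_{uv}v,\qquad \sum_v|\omega_{uv}|\le1,$$
where $\phi_u\in\mathcal G$ and $v$ runs over units of lower level.

All $u$ and $z_u$ take values in $[-1,1]$.

**Definition 2.2.** A *form* is a linear combination $f=\sum_v\omega_vv$ of units. Its *weight* is $|f|_*=\sum_v|\omega_v|$. A *circuit instance* with parameters $(\mathcal G,D,M)$, where $D,M\ge1$, is a form of weight at most $M$ in a circuit over $\mathcal G$ with levels at most $D$. Its *size* $S$ is the number of units plus the number of nonzero coefficients.

## 3 Quadrature in high dimensions

In this section, $f=\sum_v\omega_vv$ is a circuit instance with parameters $(\mathcal G,D,M)$ and size $S$.

### 3.1 Construction of a lattice rule

Let $\mathcal A_+$ be the set of power series in $x_1,\dots,x_d$ with nonnegative, summable coefficients. It is closed under sums and products. We write $\mathbf 1=(1,\dots,1)$.

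**Definition 3.1.** Put $\hat v=v$ on level $0$ and, recursively,
$$\hat z_u=\sum_v|\omega_{uv}|\hat v,\qquad \hat u=\frac1{2-\hat z_u}=\sum_{r\ge0}2^{-r-1}\hat z_u^{\,r}.\tag{2}$$
The *majorant* of $f$ is $G=M^{-1}\sum_v|\omega_v|\hat v$.

**Lemma 3.2.** All $\hat v$ and $G$ lie in $\mathcal A_+$ and are at most $1$ on $\Omega$. With $s_0=1+1/(D+1)$, we have
$$G(s_0\mathbf1)\le2,\qquad \sum_{j=1}^d\partial_jG(\mathbf1)\le1.$$

*Proof.* We show by induction that a unit of level at most $\ell\le D$ satisfies
$$\hat v\in\mathcal A_+,\qquad \hat v(\mathbf1)\le1,\qquad \sum_j\partial_j\hat v(\mathbf1)\le1,\qquad \hat v(s_0\mathbf1)\le1+\frac1{D+1-\ell}.$$
This is clear for $\ell=0$. The properties pass to nonnegative combinations with coefficient sum at most $1$, hence to $\hat z_u$ and to $G$. On $[0,1]$, the function $1/(2-t)$ and its derivative are at most $1$. For $m\ge2$, its series converges at $1+1/m$ to $1+1/(m-1)$. This gives the induction step. ∎

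Next, we define the rule. The tent function
$$\tau(y)=1-2\operatorname{dist}(y,\mathbb Z)=\frac12+\frac2{\pi^2}\sum_{\nu\in\mathbb Z\text{ odd}}\frac{e^{2\pi i\nu y}}{\nu^2}$$
preserves Lebesgue measure on $[0,1]$, and $\tau(0)=1$. For a prime $N$ and $g\in\{0,\dots,N-1\}^d$, let
$$Q_g(\psi)=\frac1N\sum_{t=0}^{N-1}\psi\big(\tau(tg_1/N),\dots,\tau(tg_d/N)\big).$$

If $\psi\in\mathcal A_+$, then $\psi(\tau(y_1),\dots,\tau(y_d))$ has nonnegative, summable Fourier coefficients. We regard them as a measure $\mathfrak m_\psi$ on $\mathbb Z^d$. Its mass at $0$ is $\int_\Omega\psi$. With congruences taken modulo $N$, summing over $t$ gives
$$Q_g(\psi)=\mathfrak m_\psi\{\nu\cdot g\equiv0\},\qquad Q_g(\psi)-\int_\Omega\psi=\mathfrak m_\psi\{\nu\ne0,\ \nu\cdot g\equiv0\}\ge0.\tag{3}$$

We choose $g$ one component at a time, keeping the untreated variables equal to $1$.

> **Algorithm 1: $\mathrm{LatQuad}_N(f)$**
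>
> **Input:** circuit instance $f$; prime $N$.
>
> 1. Set $R=\lceil(D+2)\log(2dN)\rceil$.
> 2. For $j=1,\dots,d$:
>    - For $t=0,\dots,N-1$, compute the Taylor polynomial $P_t$ of degree $R$ at $0$ of
>    $$y\mapsto G\big(\tau(tg_1/N),\dots,\tau(tg_{j-1}/N),\,y,\,1,\dots,1\big).$$
>    - Choose $g_j\in\{0,\dots,N-1\}$ minimizing $\frac1N\sum_tP_t(\tau(tg_j/N))$.
> 3. Return $Q_g(f)$.

**Proposition 3.3.** Algorithm 1 uses $O(dSND^2\log^2(2dN))$ operations, and its vector $g$ satisfies
$$0\le Q_g(G)-\int_\Omega G\le\frac2N.$$

*Proof.* Write $\mathfrak m=\mathfrak m_G$ and
$$e_j=\mathfrak m\Big\{\nu_j\neq0,\ \sum_{i\le j}\nu_ig_i\equiv0\Big\}.$$
Considering the last nonzero entry of $\nu$ in (3) shows that $Q_g(G)-\int_\Omega G\le\sum_je_j$.

*Averaging.* Fix $g_1,\dots,g_{j-1}$. If $\nu_j\not\equiv0$, exactly one value of $g_j$ solves the congruence. The mean of $e_j$ over $g_j$ is therefore at most
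$$\frac1N\,\mathfrak m\{\nu_j\ne0\}+\mathfrak m\{\nu_j\ne0,\ \nu_j\equiv0\}.$$
Let $G_j(y)=G(1,\dots,1,y,1,\dots,1)$, with $y$ in position $j$, and let $\beta_j=\partial_jG(\mathbf1)$. Then $G_j$ is $\beta_j$-Lipschitz on $[0,1]$, and the Fourier coefficients of $G_j\circ\tau$ form the $j$-th marginal of $\mathfrak m$. Hence
$$\mathfrak m\{\nu_j\ne0\}=G_j(1)-\int_0^1G_j\le\frac{\beta_j}2$$
and
$$\mathfrak m\{\nu_j\ne0,\ \nu_j\equiv0\}=\frac1N\sum_tG_j(\tau(t/N))-\int_0^1G_j\circ\tau\le\frac{\beta_j}{2N}.$$
The last step uses that $G_j\circ\tau$ is $2\beta_j$-Lipschitz and that the mean distance to $N^{-1}\mathbb Z$ is $1/(4N)$. Thus some $g_j$ gives $e_j\le\beta_j/N$.

*The choice made by the algorithm.* By (3),
$$Q_{(g_1,\dots,g_j,0,\dots,0)}(G)=e_j+\mathfrak m\Big\{\nu_j=0,\ \sum_{i<j}\nu_ig_i\equiv0\Big\}.$$
The last term does not depend on $g_j$. The algorithm minimizes the left side after truncation at degree $R$. The series being truncated have nonnegative coefficients and are at most $2$ at $s_0$. So the truncation error on $[0,1]$ lies between $0$ and $2s_0^{-R}$, which is at most $1/(dN)$ because $\log s_0\ge1/(D+2)$.

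The chosen $g_j$ thus gives $e_j\le\beta_j/N+1/(dN)$. Since $\sum_j\beta_j\le1$, the error bound follows.

*Cost.* We obtain $P_t=\sum_rc_r(t)y^r$ by evaluating $\hat u=1/(2-\hat z_u)$ in $\mathbb R[y]/(y^{R+1})$. Every denominator has constant term at least $1$, and the evaluation takes $O(SR^2)$ operations.

Now order the nonzero residues as powers of a primitive root. For each $r$, the sums $\sum_{t\ne0}c_r(t)\tau(tg_j/N)^r$ with $g_j\neq0$ form a cyclic correlation of length $N-1$. As in [15], the fast Fourier transform computes it in $O(N\log N)$ operations. The terms with $t=0$ or $g_j=0$ cost $O(N)$. Each component therefore costs $O(NSR^2+RN\log N)$. This also covers finding a primitive root and evaluating $Q_g(f)$. ∎

### 3.2 Certification and convergence

We now transfer the bound from $G$ to $f$. Put
$$\lambda(\psi)=\tfrac12\Big(Q_g(\psi)-\int_\Omega\psi\Big).$$
We use two properties of this linear functional: $|\lambda(\psi)|\le\|\psi\|_\infty$, and $\lambda\ge0$ on $\mathcal A_+$ by (3). To pass through a gate, we need to control all products of units.

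**Definition 3.4.** A pair $(\Lambda,\kappa)$ with $\Lambda\ge1$ and $0<\kappa\le1$ is *valid on level $\ell$* if
$$|\lambda(v_1\cdots v_j)|\le\Lambda^j\,\lambda(\hat v_1\cdots\hat v_j)^\kappa$$
for all $j\ge0$ and all units $v_1,\dots,v_j$ of level at most $\ell$, with repetitions allowed.

The pair $(1,1)$ is valid on level $0$. For an entire function $\phi(t)=\sum_rc_rt^r$, we write $\phi^+(t)=\sum_r|c_r|t^r$. Let $E_\rho$ be the interior of the ellipse with foci $\pm1$ whose semiaxes sum to $\rho$.

**Proposition 3.5.** Let $(\Lambda,\kappa)$ be valid on level $\ell$.

(a) If the gates $\phi$ on level $\ell+1$ are entire, then $(\Lambda',\kappa)$ is valid on level $\ell+1$, where
$$\Lambda'=\max\Big\{\Lambda,\ \max_\phi2\phi^+(2\Lambda)\Big\}.$$

(b) If these gates are holomorphic and bounded by $A$ on $E_\rho$, with $1<\rho\le2$, then $(\Lambda',\theta\kappa)$ is valid on level $\ell+1$, where
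$$\Lambda'=\max\Big\{\Lambda,\ \frac{4A}{1-\rho^{-1/2}}\Big\},\qquad\theta=\frac{\log\rho}{2\log(6\Lambda)}\in(0,1).$$

*Proof.* Write a product of units as $Vu_1\cdots u_j$. Here $V$ is a product of $i$ units of level at most $\ell$, and the $u_r=\phi_r(z_r)$ have level $\ell+1$. Let $\hat V$ be the corresponding product of the functions $\hat v$, and put
$$\Delta=\lambda(\hat V\hat u_1\cdots\hat u_j).$$
For $\mu\in\mathbb N_0^j$, write $z^\mu=\prod_rz_r^{\mu_r}$ and $\hat z^\mu=\prod_r\hat z_r^{\mu_r}$.

Multiplying out expresses $Vz^\mu$ as a combination of products of $i+|\mu|$ units of level at most $\ell$. The absolute values of the coefficients sum to at most $1$, and they are the coefficients in the same expansion of $\hat V\hat z^\mu$. Validity and the concavity of $t\mapsto t^\kappa$ give
$$|\lambda(Vz^\mu)|\le\Lambda^{i+|\mu|}\lambda(\hat V\hat z^\mu)^\kappa.$$
By (2), we have $\Delta=\sum_\mu2^{-|\mu|-j}\lambda(\hat V\hat z^\mu)$, and all terms are nonnegative. Hence $\lambda(\hat V\hat z^\mu)\le2^{|\mu|+j}\Delta$, and so
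$$|\lambda(Vz^\mu)|\le\Lambda^i2^j(2\Lambda)^{|\mu|}\Delta^\kappa.\tag{4}$$

For (a), insert the Taylor series of the gates, which converge absolutely and uniformly on $[-1,1]$. By (4),
$$|\lambda(Vu_1\cdots u_j)|\le\Lambda^i\Delta^\kappa\prod_r2\phi_r^+(2\Lambda)\le(\Lambda')^{i+j}\Delta^\kappa.$$

For (b), we use the Chebyshev polynomials $T_n$. The recursion $T_{n+1}=2tT_n-T_{n-1}$ gives $T_n^+(t)\le(3t)^n$ for $t\ge1$. For $n\in\mathbb N_0^j$, put
$$X_n=\Big|\lambda\Big(V\prod_rT_{n_r}(z_r)\Big)\Big|.$$
Then (4) gives $X_n\le\Lambda^i2^j(6\Lambda)^{|n|}\Delta^\kappa$. Also $X_n\le1$, since every factor has values in $[-1,1]$. As $(6\Lambda)^\theta=\rho^{1/2}$, we obtain
$$X_n\le X_n^\theta\le\Lambda^i2^j\rho^{|n|/2}\Delta^{\theta\kappa}.$$
The $m$-th Chebyshev coefficient of a holomorphic function bounded by $A$ on $E_\rho$ has modulus at most $2A\rho^{-m}$ [17, Theorem 8.1]. Expanding each gate therefore yields
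$$|\lambda(Vu_1\cdots u_j)|\le(2A)^j\sum_n\rho^{-|n|}X_n\le\Lambda^i\Big(\frac{4A}{1-\rho^{-1/2}}\Big)^j\Delta^{\theta\kappa}.$$
This proves (b). ∎

### 3.3 Certified dimension reduction

For nonsmooth gates, we reduce the dimension and then use (1). Given $h:[d]\to[m]$, define
$$\psi_h(y)=\psi(y_{h(1)},\dots,y_{h(d)}),\qquad y\in[0,1]^m.$$

**Lemma 3.6.** Let $\psi\in C^2(\Omega)$ satisfy $|\partial_i\partial_j\psi|\le c_{ij}$, and let $m\le d$. From the numbers $c_{ij}$, one can compute in $O(d^2)$ operations a map $h:[d]\to[m]$ with
$$\Big|\int_\Omega\psi-\int_{[0,1]^m}\psi_h\Big|\le\frac1{12m}\sum_{i<j}c_{ij}.$$

*Proof.* For $U\in C^2([0,1]^2)$, we have
$$\int_0^1U(t,t)\,dt-\iint U=\frac12\iint\big(U(s,s)+U(t,t)-U(s,t)-U(t,s)\big)\,ds\,dt.$$
The bracket has modulus at most $(s-t)^2\|\partial_1\partial_2U\|_\infty$. So identifying the two variables changes the integral by at most $\|\partial_1\partial_2U\|_\infty/12$.

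For $j=1,\dots,d$ in turn, choose $h(j)$ to minimize $\sum_{i<j,\,h(i)=h(j)}c_{ij}$. The minimum is at most $m^{-1}\sum_{i<j}c_{ij}$. Then identify $x_j$ with the common variable of the earlier indices $i$ with $h(i)=h(j)$, if there are any. The mixed derivative in these two variables is bounded by the minimized sum. Apply the two-variable estimate with the other variables fixed, integrate over them, and sum over $j$. ∎

**Proposition 3.7.** Let every gate have a Hölder continuous enclosure with constant $H\ge1$ and exponent $\gamma$. Put $\Gamma=\gamma^D$.

(a) Every $f_h$ has an enclosure with constant $MH^D$ and exponent $\Gamma$, computable in $O(S)$ operations per box.

(b) For $0<r\le1$ and $m\le d$, one can compute in $O(d^2S)$ operations a map $h:[d]\to[m]$ with
$$\Big|\int_\Omega f-\int_{[0,1]^m}f_h\Big|\le2M(2H)^Dr^\Gamma+\frac{MD\beta^{2D}}{24\,rm},\qquad\beta=2Hr^{\gamma-1}.\tag{5}$$

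*Proof.* (a) Intersect the enclosures of the gates with $[-1,1]$, and evaluate the circuit in interval arithmetic on $K_{h(1)}\times\dots\times K_{h(d)}$. Forming $z_u$ does not increase the largest width. Since $w(K)\le1$, induction shows that units of level at most $\ell$ receive intervals of width at most $H^\ell w(K)^{\gamma^\ell}$.

(b) Each gate is itself Hölder continuous with constant $H$ and exponent $\gamma$. Extend it by constants outside $[-1,1]$, and let $\tilde\phi$ be its convolution with $r^{-2}(r-|t|)_+$. The derivative of this kernel has integral $0$ and $L^1$ norm $2/r$, and
$$\tilde\phi''(t)=r^{-2}\big(\phi(t+r)-2\phi(t)+\phi(t-r)\big).$$
Hence $\tilde\phi$ is a $C^2$ gate with
$$|\tilde\phi-\phi|\le Hr^\gamma,\qquad|\tilde\phi'|\le\beta,\qquad|\tilde\phi''|\le\beta/r.$$

Let $\tilde f$ be the instance with these gates. An error $e$ on the lower levels produces an error of at most $He^\gamma+Hr^\gamma$ on the next level. By induction, the error up to level $\ell$ is at most $(2H)^\ell r^{\gamma^\ell}$. Thus
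$$\|f-\tilde f\|_\infty\le M(2H)^Dr^\Gamma.$$

Next, we compute entrywise bounds $J_u$ and $C_u$ for the gradient and Hessian of each smoothed unit. On level $0$, we take the exact derivatives. By the chain rule, we may then take
$$\zeta_u=\sum_v|\omega_{uv}|J_v,\qquad J_u=\beta\zeta_u,\qquad C_u=\beta\sum_v|\omega_{uv}|C_v+\frac\beta r\,\zeta_u\zeta_u^T.$$
This costs $O(d^2S)$ operations. Since $\beta\ge1$, induction shows that up to level $\ell$ the entries of $J_u$ sum to at most $\beta^\ell$, and those of $C_u$ to at most $\ell\beta^{2\ell}/r$.

The symmetric matrix $(c_{ij})=\sum_v|\omega_v|C_v$ bounds the Hessian of $\tilde f$, and $\sum_{i<j}c_{ij}\le MD\beta^{2D}/(2r)$. Apply Lemma 3.6 to $\tilde f$, and replace $\tilde f$ by $f$ in both integrals. ∎

## 4 Results

We can now state the main theorem. The algorithms are given bounds on the gates, namely on $\phi^+$, or $(A,\rho)$, or $(H,\gamma)$. AdaQuad is likewise given the Hölder constant and exponent.

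**Theorem 4.1.** Let $f$ be a circuit instance on $[0,1]^d$ with parameters $(\mathcal G,D,M)$ and size $S$, and let $0<\varepsilon\le1$. A deterministic algorithm constructs an equal-weight quadrature rule with $N$ points whose value $Q$ satisfies
$$\Big|\int_\Omega f-Q\Big|\le\varepsilon,$$
where $N$ is bounded as follows.

(i) If all gates are entire, then $N\le C\varepsilon^{-1}$.

(ii) If all gates are real-analytic on $[-1,1]$, then $N\le C\varepsilon^{-1/\kappa}$.

(iii) If all gates have Hölder continuous enclosures with exponent $\gamma$, then
$$N\le(C/\varepsilon)^{\gamma^{-D}\min\{d,\,C\varepsilon^{-s}\}},\qquad s=1+\frac{1+2D(1-\gamma)}{\gamma^D}.$$
In particular, $s=2$ for $\gamma=1$.

Constructing and evaluating the rule takes at most $CdSN\log^2(2dN)$ operations in cases (i) and (ii), and at most $CS(d^2+N)$ in case (iii). The constants $C$ and $\kappa>0$ depend only on $\mathcal G$, $D$, $M$ and the given bounds on the gates.

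*Proof.* For (i) and (ii), start from the pair $(1,1)$ and apply Proposition 3.5 on each level. In case (i), use part (a). In case (ii), use part (b), which applies because finitely many real-analytic gates are holomorphic and bounded on a common ellipse.

This gives a pair $(\Lambda,\kappa)$ that is valid on level $D$ and does not depend on $d$, $S$, $N$ or $g$. In case (i), $\kappa=1$. Let $g$ come from Algorithm 1. Concavity and Proposition 3.3 yield
$$\Big|\int_\Omega f-Q_g(f)\Big|\le2\Lambda\sum_v|\omega_v|\lambda(\hat v)^\kappa\le2M\Lambda\,\lambda(G)^\kappa\le2M\Lambda N^{-\kappa}.$$
Take a prime $N$ between $N_0=\lceil(2M\Lambda/\varepsilon)^{1/\kappa}\rceil$ and $2N_0$, found by a sieve. Proposition 3.3 gives the cost.

For (iii), use the notation of Proposition 3.7 and set
$$r=\Big(\frac{\varepsilon}{6M(2H)^D}\Big)^{1/\Gamma},\qquad m_0=\Big\lceil\frac{MD\beta^{2D}}{8r\varepsilon}\Big\rceil\le C\varepsilon^{-s},\qquad m=\min\{d,m_0\}.$$
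If $m=d$, let $h$ be the identity. Otherwise, take $h$ from (5). In both cases, the integrals of $f$ and $f_h$ differ by at most $2\varepsilon/3$.

Divide $[0,1]^m$ into $N=n^m$ equal cubes, where $n=\lceil(3MH^D/\varepsilon)^{1/\Gamma}\rceil$. By (1) and Proposition 3.7(a), the midpoint rule for $f_h$ has error at most $\varepsilon/3$. It is an equal-weight rule for $f$ and costs $O(SN)$ operations. ∎

**Remark 4.2.** Taking $\varepsilon=\eta_n=q^n$ gives both conclusions of [9, Theorem 4.1], certification and geometric decay, for any prescribed $q\in(0,1)$. Step $n$ now uses $O(q^{-n})$ points in case (i) and $O(q^{-n/\kappa})$ points in case (ii), uniformly in $d$.

### 4.1 Neural network Lebesgue and Sobolev norms

A Sobolev integrand has about $d^k$ terms. We show that its weight is nevertheless bounded independently of $d$.

**Proposition 4.3.** Let $\sigma\in C^k(\mathbb R)$, and let $\Phi$ be $B$-bounded with $L$ hidden layers. In $Cd^k|\Phi|$ operations, one can write $f_{\Phi,k,p}$ as a circuit instance with
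$$D=(k+1)L+1,\qquad M\le C,\qquad S\le Cd^k|\Phi|.$$
The gates on levels $1,\dots,L$ are rescalings of $\sigma,\dots,\sigma^{(k)}$. The other gates are $t^2$ and $|t|^p$. The gates and $C$ depend only on $\sigma,B,L,k,p$.

*Proof.* *Function values.* Put $M_1=B$. Let $A_\ell\ge1$ bound $|\sigma|,\dots,|\sigma^{(k)}|$ on $[-M_\ell,M_\ell]$, and put $M_{\ell+1}=BA_\ell$. Inductively, each component $z$ of $z^{(\ell)}$ is a form of weight at most $M_\ell$. Indeed, applying the gate $t\mapsto\sigma^{(j)}(M_\ell t)/A_\ell$ to $z/M_\ell$ represents $\sigma^{(j)}(z)$ as $A_\ell$ times a unit of level $\ell$.

*Products.* For forms $\psi_1,\psi_2$ of weights $m_1,m_2>0$, we have
$$\psi_1\psi_2=m_1m_2\Big[\Big(\frac{\psi_1}{2m_1}+\frac{\psi_2}{2m_2}\Big)^2-\Big(\frac{\psi_1}{2m_1}-\frac{\psi_2}{2m_2}\Big)^2\Big].\tag{6}$$
This is a form of weight $2m_1m_2$ in two new units. Forms of weight zero are discarded.

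*Derivatives.* Let $k\ge1$. For $\mathbf i\in[d]^r$, write $\partial_{\mathbf i}=\partial_{i_1}\cdots\partial_{i_r}$. We claim that the derivatives of each component $z$ of $z^{(\ell)}$ are forms with
$$\sum_{\mathbf i\in[d]^r}|\partial_{\mathbf i}z|_*\le V_\ell\qquad(1\le r\le k),\tag{7}$$
where $V_1=B$ and $V_{\ell+1}=Bk^kA_\ell(2V_\ell)^k$.

For $\ell=1$, the first derivatives are the entries of a row of $W^{(0)}$, and the higher derivatives vanish. For the induction step, Faà di Bruno's formula gives
$$\partial_{\mathbf i}\sigma(z)=\sum_\Pi\sigma^{(|\Pi|)}(z)\prod_{P\in\Pi}\partial_{\mathbf i_P}z,$$
where $\Pi$ runs over the at most $k^k$ partitions of $[r]$. By (6), the term belonging to $\Pi$ has weight at most $A_\ell2^{|\Pi|}\prod_P|\partial_{\mathbf i_P}z|_*$. The sum of these weights over $\mathbf i$ factorizes over the blocks $P$, so it is at most $A_\ell(2V_\ell)^k$. Summing over $\Pi$ and applying a row of $W^{(\ell)}$ proves (7).

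Each layer needs at most $k$ successive multiplications. We place them on levels $L+1,\dots,L+kL$.

*The integrand.* Apply the gate $|t|^p$ to $\partial^\alpha\Phi/|\partial^\alpha\Phi|_*$ on level $D$. This represents $f_{\Phi,k,p}$ with weight
$$\sum_{|\alpha|\le k}|\partial^\alpha\Phi|_*^p\le(M_{L+1}+kV_{L+1})^p,$$
where the second summand is absent for $k=0$.

For each neuron and each of the $O(d^k)$ index tuples, we introduced a bounded number of units. Each has at most $C(1+n)$ coefficients, where $n$ is the number of nonzero weights entering the neuron. This bounds the size and the cost. ∎

**Corollary 4.4.** Let $\Phi$ be $B$-bounded with $L$ hidden layers, and let $k\in\mathbb N_0$ and $0<\varepsilon\le1$. From $N$ values of $f_{\Phi,k,p}$, one can compute $Q\ge0$ with
$$(Q-\varepsilon)_+^{1/p}\le\|\Phi\|_{W^{k,p}}\le(Q+\varepsilon)^{1/p}.$$
The number $N$ and the cost obey Theorem 4.1 with $S\le Cd^k|\Phi|$:

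- case (i), if $\sigma$ is entire and $p$ is an even integer;
- case (ii), if $\sigma$ is real-analytic on $\mathbb R$ and $p$ is an even integer;
- case (iii), if $1\le p<\infty$ and $\sigma,\dots,\sigma^{(k)}$ have enclosures that are Hölder continuous with exponent $\gamma$ on bounded intervals.

The constants do not depend on $d$ or on the widths of $\Phi$.

*Proof.* Combine Proposition 4.3 and Theorem 4.1. The gates $t^2$ and $|t|^p$ are polynomials for even $p$. For every $p\ge1$, their exact ranges are Lipschitz enclosures. ∎

**Remark 4.5.** For $\sigma=\tanh$, one can take
$$\kappa\ge\big(C_kB\log(2B)\big)^{-L},$$
where $C_k$ denotes constants depending only on $k$. Indeed, $\tanh,\dots,\tanh^{(k)}$ are bounded by $C_k$ on the strip $|\operatorname{Im}\zeta|\le1$. Hence $M_\ell\le C_kB$, and Proposition 3.5(b) applies on levels $1,\dots,L$ with $\rho=1+1/(C_kB)$ and $\Lambda\le C_kB$. The remaining gates are polynomials, and part (a) leaves $\kappa$ unchanged.

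### 4.2 Neural network residual bounds

We turn to the residual of the equation $\mathcal Du=f_0$, where
$$\mathcal D\Phi=-\sum_{i,j}a_{ij}\partial_i\partial_j\Phi+\sum_ib_i\partial_i\Phi+c\Phi.$$

**Corollary 4.6.** Let each of $a_{ij},b_i,c,f_0$ be a circuit instance with parameters $(\mathcal G',D',M')$, and let $S'$ be their total size. Assume that $\Phi$ and $p$ satisfy one of the cases of Corollary 4.4 with $k=2$, and that $\mathcal G'$ satisfies the same case of Theorem 4.1. Then $\|\mathcal D\Phi-f_0\|_{L^p}^p$ can be certified to tolerance $\varepsilon$ within the bounds of that case, with $S\le C(d^2|\Phi|+S')$. The constants do not depend on $d$, $S'$ or the widths of $\Phi$.

*Proof.* By (6) and (7), the residual is a form of weight at most
$$2M'(2V_{L+1}+M_{L+1})+M'.$$
Apply the gate $|t|^p$ as in Proposition 4.3, and then Theorem 4.1. ∎

The coefficients need not decay with $d$. For example, $\mathcal D=-\Delta$ is allowed.

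### 4.3 Lower bounds

We first show that exponential cost cannot be avoided in the setting of [9]. Part (b) adapts the classical fooling-function argument to enclosures.

**Proposition 4.7.**

(a) Let $\sigma$ be ReLU, tanh, sin or GELU, and let $\Phi(x)=1+\sigma(d^{-1}\sum_ix_i)$, which is $2$-bounded. For every enclosure of $|\Phi|^p$, a partition with $\eta(\mathcal P)\le\varepsilon$ has at least $(0.4/\varepsilon)^d$ boxes.

(b) Let a deterministic algorithm access $(f,F)$ only through at most $N\ge1$ evaluations of $f$ or $F$. If it has error at most $\varepsilon$ whenever $F$ is an enclosure of $f$ with $w(F(K))\le w(K)$, then $N\ge\frac12(8e\varepsilon)^{-d}$.

*Proof.* Let $\bar w(K)\le w(K)$ be the mean side length of $K$.

(a) On $[0,1]$, we have $\sigma\ge0$ and $\sigma'\ge0.4$. Comparing the lowest and highest corner of $K$ gives
$$w(F(K))\ge0.4\,\bar w(K)\ge0.4\operatorname{vol}(K)^{1/d}.$$
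By convexity, a partition into $N$ boxes has $\eta(\mathcal P)\ge0.4\sum_K\operatorname{vol}(K)^{1+1/d}\ge0.4N^{-1/d}$.

(b) Run the algorithm on $f=0$ and $F(K)=[0,\bar w(K)]$. Choose a nonempty set $Z$ of at most $N$ points that contains each queried point and meets each queried box. Define
$$\tilde f(x)=\frac1d\min_{z\in Z}|x-z|_1,\qquad\tilde F(K)=\min_K\tilde f+[0,\bar w(K)].$$
Clearly $\tilde f(K)\subset\tilde F(K)$. If $K'\subset K$, every point of $K$ is within $\ell^1$ distance $d(\bar w(K)-\bar w(K'))$ of $K'$. It follows that $\tilde F(K')\subset\tilde F(K)$.

So $(\tilde f,\tilde F)$ is admissible, and it gives the same answer to every query. Hence $\int_\Omega\tilde f\le2\varepsilon$, and the set $\{\tilde f\le4\varepsilon\}$ has volume at least $1/2$. This set is covered by $N$ balls of $\ell^1$ radius $4\varepsilon d$, each of volume $(8\varepsilon d)^d/d!\le(8e\varepsilon)^d$. ∎

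The points chosen by Algorithm 1 depend on the coefficients only through their absolute values. Among such rules, the order in Theorem 4.1(i) is optimal.

**Proposition 4.8.** Consider quadrature rules with $N$ points and arbitrary real weights, chosen without using the signs of the coefficients. For $d=2N$, some instance with parameters $(\{t^2\},1,2)$ has error at least $1/(108N)$.

*Proof.* Put $\xi_i=(2x_i-1)/3$, a form of weight $1$. By (6), the functions
$$f=d^{-2}\sum_{i,j}s_{ij}\xi_i\xi_j,\qquad s_{ij}=\pm1,$$
are instances with the stated parameters. They all receive the same rule $Q$.

The matrix $Y=(Q(\xi_i\xi_j))_{ij}$ has rank at most $N$, and $\int_\Omega\xi_i\xi_j=\delta_{ij}/27$. Put $E=Y-I/27$, and let $P$ be the orthogonal projection onto $\ker Y$. Since $|P_{ij}|\le1$,
$$\sum_{i,j}|E_{ij}|\ge|\operatorname{tr}(EP)|\ge\frac{d-N}{27}.$$
Choosing $s_{ij}E_{ij}=|E_{ij}|$ gives an error of at least $(d-N)/(27d^2)=1/(108N)$. ∎

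Finally, we identify an obstacle to a polynomial bound in case (iii). A *threshold circuit* here is a layered Boolean circuit whose gates test $\sum_is_iy_i\ge m$, with $s_i=\pm1$ and $m\in\mathbb Z$.

**Proposition 4.9.** Let a threshold circuit have $d$ inputs, depth $L$, at most $n$ wires, and thresholds $|m|\le n$. Let $P$ be its acceptance probability on uniform inputs, and put $\delta=n^{-L}/(100d)$. In polynomial time, one can construct a $3$-bounded ReLU network $\Phi$ with $L+1$ hidden layers such that
$$\big|\delta^{-1}\|\Phi\|_{L^1}-P\big|\le1/100.$$

*Proof.* Let $t=1/(100d)$, and let $y_i$ be the indicator of $x_i\ge\frac12$. Outside a set of volume at most $dt=1/100$, we have
$$\sigma(x_i-\tfrac12+t)-\sigma(x_i-\tfrac12)=ty_i\qquad\text{for all }i.$$

Suppose that the bits entering a gate are available as differences of two neurons with values $t'y_i$, where $t'\le t$. Put $t''=t'/n$ and $z=n^{-1}\sum_is_it'y_i$. Then
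$$\sigma(z-t''(m-1))-\sigma(z-t''m)$$
is $t''$ times the output bit, and it lies in $[0,t'']$ for every real $z$. The two new rows have absolute sum at most $3$, including the bias.

After $L$ such steps, $0\le\Phi\le\delta$ everywhere, and $\Phi/\delta$ equals the output of the circuit outside the exceptional set. ∎

Suppose that, for every fixed depth and every $a>0$, such norms could be computed deterministically in time $\operatorname{poly}(|\Phi|)\exp(\varepsilon^{-a})$. Taking $\varepsilon=\delta/100$ would then approximate the acceptance probability of constant-depth, polynomial-size threshold circuits in time $\exp(O(d^{a}))$, for every $a>0$. We know of no such algorithm. This reduction is not an unconditional lower bound, and the optimal exponents in cases (ii) and (iii) remain open.

## References

[1] J. Dick. Numerical integration of Hölder continuous, absolutely convergent Fourier, Fourier cosine, and Walsh series. *J. Approx. Theory* 183, 2014.

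[2] J. Dick, M. Feischl, F. Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526.

[3] J. Dick, D. Nuyens, F. Pillichshammer. Lattice rules for nonperiodic smooth integrands. *Numer. Math.* 126, 2014.

[4] J. Dick, I. H. Sloan, X. Wang, H. Woźniakowski. Good lattice rules in weighted Korobov spaces with general weights. *Numer. Math.* 103, 2006.

[5] M. Feischl, B. Gräßle, F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.

[6] M. Feischl, B. Gräßle, F. Zehetgruber. Fast quadrature of neural networks via #SAT. arXiv:2611.40815.

[7] T. Goda. Polynomial tractability for integration in an unweighted function space with absolutely convergent Fourier series. arXiv:2210.06185.

[8] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

[9] J. Gründler, M. Maibaum, P. Petersen. Certified and accurate computation of function space norms of deep neural networks. arXiv:2603.06431.

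[10] F. J. Hickernell. Obtaining $O(N^{-2+\epsilon})$ convergence for lattice quadrature rules. In *Monte Carlo and Quasi-Monte Carlo Methods 2000*. Springer, 2002.

[11] R. Hsiang, R. J. George, A. Anandkumar. Function-space certification for neural operators. arXiv:2611.09038.

[12] A. Keller, F. Y. Kuo, D. Nuyens, I. H. Sloan. Regularity and tailored regularization of deep neural networks, with application to parametric PDEs in uncertainty quantification. Preprint, 2025.

[13] M. Longo, S. Mishra, T. K. Rusch, Ch. Schwab. Higher-order quasi-Monte Carlo training of deep neural networks. arXiv:2009.02713.

[14] R. Meka, D. Zuckerman. Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.* 42, 2013.

[15] D. Nuyens, R. Cools. Fast algorithms for component-by-component construction of rank-1 lattice rules in shift-invariant reproducing kernel Hilbert spaces. *Math. Comp.* 75, 2006.

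[16] I. H. Sloan, A. V. Reztsov. Component-by-component construction of good lattice rules. *Math. Comp.* 71, 2002.

[17] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[18] W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton, P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179.

[19] S. Zeng. Two-sided bounds on the energy norm error of frozen neural networks for layered diffusion. arXiv:2612.11170.

[20] Y. Zhang, J. D. Lee, M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.
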